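\documentclass[letterpaper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\N}{\mathcal{N}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}

\title{The minimum-budget efficient mechanism on finite type domains:\\ a short proof by lowering VCG payments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A broker who wants strategic agents to join an efficient decision and to report honestly may have to subsidize them. For finite type domains and any fixed socially efficient option rule, Kinoshita, Osogami, and Miyaguchi showed that the smallest payments compatible with dominant-strategy incentive compatibility and individual rationality are negated shortest distances in a weighted graph. This note gives a short, self-contained proof of their theorem under the same assumptions. Starting from Vickrey--Clarke--Groves (VCG) payments, we repeatedly lower all payments that are not yet final by a common amount, as in the classical primal--dual method. One induction shows that the mechanism is well defined, has the required properties, and is optimal. The proof needs no argument about cycles and no theorem on shortest paths or linear programming, and it also computes the payments.
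\end{abstract}

\section{Introduction}\label{sec:intro}

Consider a broker who chooses an option for a group of agents with private valuations. The choice should maximize total value (social efficiency; SE). Payments should make honest reporting optimal (dominant-strategy incentive compatibility; DSIC) and leave nobody with a loss (individual rationality; IR). These requirements can force a deficit even in bilateral trade~\cite{MS}, so it matters how little the broker can pay.

Kinoshita, Osogami, and Miyaguchi~\cite{KOM} answer this question for finite type domains. Given an SE option rule, they define payments by shortest distances in a graph on an agent's types. Their main result (Theorems~3 and~4 in~\cite{KOM}) says that these payments satisfy DSIC and IR and are pointwise the smallest that do so for that rule. The graph can have negative weights. Their proof therefore first excludes negative cycles, then derives DSIC and IR from properties of distances, and finally compares two payment rules along a shortest path.

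The contribution of this note is a simpler proof of that result. Instead of starting from distances and verifying the incentive constraints, we start from VCG payments and never violate the constraints. Each step lowers a set of payments until one more type becomes indifferent to leaving or to imitating a type whose payment is final. When every payment is final, the whole theorem follows. The theorem is due to~\cite{KOM} and the lowering step is classical; what we add is their combination into a single argument.

Section~\ref{sec:related} reviews the earlier proofs and the origins of the method. Section~\ref{sec:model} fixes the model, and Section~\ref{sec:vcg} gives the starting payments. Section~\ref{sec:main} contains the proof, a comparison with earlier arguments, and the running time.

\section{Related work}\label{sec:related}

\paragraph{Optimal payments through shortest paths}
The link between incentive constraints and cycles goes back to Rochet~\cite{Rochet}; Vohra~\cite{Vohra} develops it in the language of networks. Kos and Messner~\cite{KM} characterize extremal incentive compatible transfers on arbitrary type spaces, and also treat outside options. Besides~\cite{KOM}, the closest work is that of Prasad, Balcan, and Sandholm~\cite{PBS}, who find the revenue-optimal efficient mechanism for finitely many options and general type spaces. They rewrite truthful payments as allocation-wise Groves payments, which gives a graph with non-negative weights, and note that the weakest-type VCG payments are feasible. Their Theorem~4.3 then quotes the fact that shortest distances solve the resulting linear program. We use the same feasible point, but need neither the rewriting nor the quoted fact. Unlike~\cite{KM,PBS}, we treat only finite type domains.

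\paragraph{Shifting payments by a common amount}
Moving the potentials of all unreached vertices together until an edge becomes tight is the primal--dual method for shortest paths~\cite{PS}. It underlies Minty's string model~\cite{Minty} and Dijkstra's algorithm~\cite{Dijkstra}, and the use of a feasible potential to handle negative weights is standard~\cite{EK,Johnson}. Related adjustments of money along chains of indifference appear in envy-free allocation~\cite{Aragones,Klijn,AE}, where minimum subsidies also have a path formula~\cite{HS}. Our induction step is this device, with VCG payments as the initial potential.

\section{Model}\label{sec:model}

We use the setting and notation of~\cite{KOM}.

\begin{definition}[Environment]\label{def:env}
An \textbf{environment} has a finite set $\N$ of agents, a possibly infinite set $\X$ of options, and a finite type domain $\V_i\subseteq\R^{\X}$ for each $i\in\N$. All these sets are non-empty. We write $\V=\prod_{i}\V_i$ and $\V_{-i}=\prod_{j\ne i}\V_j$.
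\end{definition}

\begin{definition}[Justified mechanism]
A \textbf{mechanism} $\M=(\phi,\tau)$ is an option rule $\phi:\V\to\X$ together with payments $\tau_i:\V\to\R$ from the broker to each agent $i$. Its \textbf{budget} is $B(v;\M)=\sum_i\tau_i(v)$. It is \textbf{justified} if, for all $v\in\V$, $X\in\X$, $i\in\N$, and $s\in\V_i$,
\begin{align}
\textstyle\sum_{j}v_j(\phi(v)) &\ge \textstyle\sum_j v_j(X), \tag{SE}\\
v_i(\phi(v))+\tau_i(v) &\ge v_i(\phi(s,v_{-i}))+\tau_i(s,v_{-i}), \tag{DSIC}\\
v_i(\phi(v))+\tau_i(v) &\ge 0. \tag{IR}
\end{align}
\end{definition}

Let an SE option rule $\phi^*$ be given, with ties broken arbitrarily. Each DSIC or IR constraint involves a single agent $i$ and a single $v_{-i}\in\V_{-i}$. We fix such a pair and write $o(t)\coloneqq\phi^*(t,v_{-i})$ for $t\in\V_i$. Leaving the mechanism is treated as an extra report $\star$, with the convention $t(o(\star))\coloneqq0$.

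\begin{definition}[Admissible schedule]
A \textbf{schedule} is a function $q:\V_i\cup\{\star\}\to\R$ with $q(\star)=0$. For $s\in\V_i\cup\{\star\}$ and $t\in\V_i$, the \textbf{slack}
\begin{equation}\label{eq:slack}
\sigma_q(s,t)\coloneqq\bigl[t(o(t))+q(t)\bigr]-\bigl[t(o(s))+q(s)\bigr]
\end{equation}
is what type $t$ loses by reporting $s$. The schedule is \textbf{admissible} if no slack is negative.
\end{definition}

The condition $\sigma_q(s,t)\ge0$ is DSIC when $s\in\V_i$ and IR when $s=\star$. Thus $(\phi^*,\tau)$ is justified exactly when the schedule $t\mapsto\tau_i(t,v_{-i})$ is admissible for every $i$ and $v_{-i}$.

\section{Vickrey--Clarke--Groves (VCG) payments}\label{sec:vcg}

Efficiency is used only to supply one admissible schedule. We take the Groves payments~\cite{Groves}, normalized as in the rule called VCG-budget in~\cite{KOM} and the weakest-type mechanism in~\cite{PBS}.

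\begin{lemma}\label{lem:vcg}
Let $g\coloneqq\sum_{j\ne i}v_j$ and $h\coloneqq\min_{t\in\V_i}(t+g)(o(t))$. The schedule given by $q^b(t)\coloneqq g(o(t))-h$ for $t\in\V_i$ is admissible.
\end{lemma}

\begin{proof}
For $s,t\in\V_i$, we have $\sigma_{q^b}(s,t)=(t+g)(o(t))-(t+g)(o(s))\ge0$, since $o(t)$ maximizes $t+g$. Also, $\sigma_{q^b}(\star,t)=(t+g)(o(t))-h\ge0$.
\end{proof}

\section{The minimum-budget mechanism}\label{sec:main}

The graph of~\cite{KOM} has vertex set $\V_i\cup\{\star\}$ and, for each vertex $s$ and each $t\in\V_i$, an edge $(s,t)$ of weight
\[
c(s,t)\coloneqq t(o(t))-t(o(s)).
\]
In particular, $c(\star,t)=t(o(t))$. Write $c(P)$ for the total weight of a walk $P$. The mechanism $\M^*=(\phi^*,\tau^*)$ of \cite[Algorithm~1]{KOM} pays
\begin{equation}\label{eq:tau}
\tau_i^*(t,v_{-i})\coloneqq-\min\{c(P)\mid P\text{ is a walk from $\star$ to $t$}\}.
\end{equation}
The existence of this minimum is part of what we prove.

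\subsection{Correctness and optimality}

\begin{theorem}[Theorems~3 and~4 in~\cite{KOM}]\label{thm:main}
In any environment (with finite type domains) and for any SE option rule $\phi^*$, the mechanism $\M^*$ is well defined and justified. Every justified mechanism $\M=(\phi^*,\tau)$ satisfies
\[
\tau_i^*(v)\le\tau_i(v)\quad\text{and}\quad B(v;\M^*)\le B(v;\M),\qquad\forall i\in\N,\ \forall v\in\V.
\]
\end{theorem}

\begin{proof}
Fix $i$ and $v_{-i}$, and let $q$ be admissible. Adding the inequalities $\sigma_q(s,t)=c(s,t)+q(t)-q(s)\ge0$ along a walk gives
\begin{equation}\label{eq:bound}
q(t)\ge-c(P)\qquad\text{for every walk $P$ from $\star$ to $t$.}
\end{equation}
Call a vertex $t$ \emph{settled} under $q$ if equality holds for some $P$. The empty walk settles $\star$.

We construct an admissible schedule that settles every vertex, starting from $q=q^b$ and the set $A=\{\star\}$ of settled vertices. While some vertex lies outside $A$, choose an edge $(s,t)$ of least slack $\delta\ge0$ among those with $s\in A$ and $t\notin A$, and \emph{lower $q$ by $\delta$ outside $A$}. Only the edges leaving $A$ lose slack, and each loses $\delta$, so $q$ stays admissible. The vertices of $A$ keep their payments and stay settled. Now $q(t)=q(s)-c(s,t)$, so the walk that settles $s$, followed by $(s,t)$, settles $t$. Add $t$ to $A$.

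After $|\V_i|$ steps, equality in~\eqref{eq:bound} is attained at every $t$. Hence the minimum in~\eqref{eq:tau} exists and $\tau_i^*(\cdot,v_{-i})$ is the admissible schedule $q$. As $i$ and $v_{-i}$ were arbitrary, $\M^*$ is justified. Finally, \eqref{eq:bound} for the schedule $\tau_i(\cdot,v_{-i})$ says that $\tau_i\ge\tau_i^*$, and summing over $i$ compares the budgets.
\end{proof}

Each step extends a walk inside $A$ by a vertex outside $A$, so the walks constructed are simple paths. The theorem therefore also holds, with the same payments, if shortest distance is defined by simple paths.

\begin{example}
Take the environment of \cite[Example~1]{KOM} with $\alpha=1$. There are three options, one agent has types $a=(1,0,0)$ and $b=(-3,-2,0)$, and the other has the single type $g=(0,0,-2)$. Choose $o(a)=X_1$ and $o(b)=X_2$. Then $q^b(a)=q^b(b)=2$. The edge $(\star,b)$ has slack $0$, so the first step settles $b$ with no change. The edges $(\star,a)$ and $(b,a)$ have slacks $3$ and $1$, so the second step lowers $q(a)$ by $1$. The optimal payments are $1$ to type $a$ and $2$ to type $b$.
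\end{example}

The two consequences drawn in~\cite{KOM} about the choice of option rule follow immediately. We write $\M^*[\phi^*]$ to show the dependence on that rule.

\begin{corollary}[cf.\ Corollaries~1 and~2 in~\cite{KOM}]
Suppose that the environment admits an SE option rule. For every non-decreasing $f:\R^{\V}\to\R$,
\[
\inf_{\phi^*:\,\mathrm{SE}}f\bigl(B(\cdot\,;\M^*[\phi^*])\bigr)=\inf_{\M:\,\mathrm{justified}}f\bigl(B(\cdot\,;\M)\bigr),
\]
and if either infimum is attained, so is the other. If the SE rule is unique, then $\M^*$ minimizes the budget at every $v$ among all justified mechanisms.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main}, any justified $(\phi,\tau)$ can be replaced by the justified mechanism $\M^*[\phi]$ without raising the budget at any $v$.
\end{proof}

\subsection{Comparison with earlier proofs}

The earlier proofs and ours share two ingredients: the efficiency inequality in Lemma~\ref{lem:vcg} and a summation along a walk as in~\eqref{eq:bound}. A proof that starts from distances needs three more:
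\begin{enumerate}
\item[(i)] no cycle has negative weight;
\item[(ii)] shortest walks therefore exist, because cycles can be deleted and there are finitely many simple paths;
\item[(iii)] the distances obey the triangle inequality, which gives DSIC and IR.
\end{enumerate}
In~\cite{KOM}, item~(i) is Lemma~3, proved by a separate summation, and (ii) and (iii) are used as known properties of distances. In~\cite{PBS}, a change of variables makes (i) immediate, while (ii), (iii), and the summation lie inside the quoted network-flow fact. In either approach, computing the payments also calls for a shortest-path algorithm with its own proof of correctness.

The lowering step replaces (i)--(iii) and that algorithm. It rests on one observation: lowering the payments of a set of types equally can only tempt those types to make a report outside the set. The earlier proofs are already elementary, and the simplification we claim is this reduction of several arguments to one. Item~(i) is never used here, although it can be recovered by adding the slacks of $q^b$ around a cycle.

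\subsection{Computational complexity}

Algorithm~\ref{alg} carries out the proof. It stores the set $U$ of types outside $A$ and the least slack $r(t)$ of an edge from $A$ to each $t\in U$. It settles all types with the same option together, which plays the role of the contraction in \cite[Theorem~5]{KOM}.

\begin{algorithm}[ht]
\caption{The payment $\tau_i^*(v)$ for an SE option rule $\phi^*$.}\label{alg}
\begin{algorithmic}[1]
\State $o(t)\gets\phi^*(t,v_{-i})$ for all $t\in\V_i$
\State $q\gets q^b$;\quad $U\gets\V_i$;\quad $r(t)\gets\sigma_q(\star,t)$ for all $t\in U$
\While{$U\ne\emptyset$}
  \State choose $z\in U$ with least $r(z)$;\quad $\delta\gets r(z)$
  \State $q(t)\gets q(t)-\delta$ and $r(t)\gets r(t)-\delta$ for all $t\in U$ \label{line:lower}
  \State $U\gets\{t\in U\mid o(t)\ne o(z)\}$ \label{line:remove}
  \State $r(t)\gets\min\{r(t),\sigma_q(z,t)\}$ for all $t\in U$ \label{line:update}
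\EndWhile
\State \Return $q(v_i)$
\end{algorithmic}
\end{algorithm}

\begin{theorem}
Let $T_{opt}$ and $T_{eval}\ge1$ bound the time to evaluate the SE rule $\phi^*$ and a single value $v_j(X)$, respectively. Assume that arithmetic operations and comparisons, including equality of options, take unit time. Then Algorithm~\ref{alg} returns $\tau_i^*(v)$ in time
\[
O\bigl(|\V_i|\,T_{opt}+n_i(|\V_i|+|\N|)\,T_{eval}\bigr),\qquad n_i\coloneqq|\{o(t)\mid t\in\V_i\}|.
\]
\end{theorem}

\begin{proof}
Put $A=(\V_i\setminus U)\cup\{\star\}$. We claim that, whenever the loop condition is tested, $q$ is admissible, every vertex of $A$ is settled, and $r(t)=\min_{s\in A}\sigma_q(s,t)$ for $t\in U$. This holds initially. Line~\ref{line:lower} is the step in the proof of Theorem~\ref{thm:main}, so it preserves the claim and settles $z$. If $o(t)=o(z)$, then $c(z,t)=c(t,z)=0$, and admissibility forces $q(t)=q(z)$. Such a type $t$ is therefore settled as well, and $\sigma_q(t,\cdot)=\sigma_q(z,\cdot)$. Hence the claim holds again after lines~\ref{line:remove} and~\ref{line:update}. On exit every type is settled, so $q(v_i)=\tau_i^*(v)$.

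There are $|\V_i|$ calls to $\phi^*$. Grouping the types by option takes $O(n_i|\V_i|)$ time, and evaluating $g$ on the distinct options takes $O(n_i|\N|T_{eval})$. The rest of the initialization, and each of the $n_i$ iterations, takes $O(|\V_i|T_{eval})$.
\end{proof}

Compared with the Bellman--Ford implementation in~\cite{KOM}, the term $n_i^3$ is replaced by $n_i|\N|T_{eval}$. That term also disappears if the routine for $\phi^*$ returns the maximum welfare, since subtracting $t(o(t))$ from it gives $g(o(t))$. Algorithm~\ref{alg} is a form of Dijkstra's algorithm, and the same bound can be obtained by running the latter on the graph of~\cite{PBS}, restricted to the $n_i$ selected options.

\section{Conclusion}

For finite type domains and a fixed efficient option rule, the minimum-budget mechanism of~\cite{KOM} is reached from VCG by at most $|\V_i|$ uniform reductions for each agent $i$ and each profile of the other agents. Following these reductions proves that the mechanism is well defined, justified, and optimal, and computes its payments. Appendix~\ref{sec:affine} shows that the proof also covers the extension in~\cite{KOM} to affine maximizers. The induction relies on finiteness; for infinite type domains we refer to~\cite{KM,PBS}.

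\begin{thebibliography}{99}

\bibitem{AE} T.~Andersson and L.~Ehlers. An algorithm for identifying agent-$k$-linked allocations in economies with indivisibilities. CIREQ Cahier 17-2013, 2013.

\bibitem{Aragones} E.~Aragones. A derivation of the money Rawlsian solution. \emph{Social Choice and Welfare}, 12:267--276, 1995.

\bibitem{Dijkstra} E.~W. Dijkstra. A note on two problems in connexion with graphs. \emph{Numerische Mathematik}, 1:269--271, 1959.

\bibitem{EK} J.~Edmonds and R.~M. Karp. Theoretical improvements in algorithmic efficiency for network flow problems. \emph{Journal of the ACM}, 19:248--264, 1972.

\bibitem{Groves} T.~Groves. Incentives in teams. \emph{Econometrica}, 41:617--631, 1973.

\bibitem{HS} D.~Halpern and N.~Shah. Fair division with subsidy. In \emph{Symposium on Algorithmic Game Theory (SAGT)}, 2019.

\bibitem{Johnson} D.~B. Johnson. Efficient algorithms for shortest paths in sparse networks. \emph{Journal of the ACM}, 24:1--13, 1977.

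\bibitem{KOM} H.~Kinoshita, T.~Osogami, and K.~Miyaguchi. Socially efficient mechanism on the minimum budget. arXiv:2407.18515, 2024.

\bibitem{Klijn} F.~Klijn. An algorithm for envy-free allocations in an economy with indivisible objects and money. \emph{Social Choice and Welfare}, 17:201--215, 2000.

\bibitem{KM} N.~Kos and M.~Messner. Extremal incentive compatible transfers. \emph{Journal of Economic Theory}, 148:134--164, 2013.

\bibitem{Minty} G.~J. Minty. A comment on the shortest-route problem. \emph{Operations Research}, 5:724, 1957.

\bibitem{MS} R.~B. Myerson and M.~A. Satterthwaite. Efficient mechanisms for bilateral trading. \emph{Journal of Economic Theory}, 29:265--281, 1983.

\bibitem{PS} C.~H. Papadimitriou and K.~Steiglitz. \emph{Combinatorial Optimization: Algorithms and Complexity}. Prentice-Hall, 1982.

\bibitem{PBS} S.~Prasad, M.-F. Balcan, and T.~Sandholm. Revenue-optimal efficient mechanism design with general type spaces. arXiv:2505.13687, 2025.

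\bibitem{Rochet} J.-C. Rochet. A necessary and sufficient condition for rationalizability in a quasi-linear context. \emph{Journal of Mathematical Economics}, 16:191--200, 1987.

\bibitem{Vohra} R.~V. Vohra. \emph{Mechanism Design: A Linear Programming Approach}. Cambridge University Press, 2011.

\end{thebibliography}

\appendix

\section{Affine maximizers}\label{sec:affine}

An option rule $\phi^*$ is an \textbf{affine maximizer} if there are weights $w_j>0$ and a function $\lambda:\X\to\R$ such that $\phi^*(v)$ maximizes $\sum_jw_jv_j+\lambda$ for every $v\in\V$.

\begin{corollary}[Appendix~D in~\cite{KOM}]
For finite type domains and any affine maximizer $\phi^*$, the payments~\eqref{eq:tau} are well defined, satisfy DSIC and IR, and are pointwise the smallest payments that do so with $\phi^*$.
\end{corollary}

\begin{proof}
Put $g\coloneqq(\sum_{j\ne i}w_jv_j+\lambda)/w_i$ in Lemma~\ref{lem:vcg}. Then $o(t)$ still maximizes $t+g$, so $q^b$ is admissible. Admissibility is equivalent to DSIC and IR for any option rule, and the argument for Theorem~\ref{thm:main} needs only an admissible schedule to start from.
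\end{proof}

\end{document}
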